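# Order Barriers for Convex Prediction in Time-varying Optimization without a Static Hessian

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how accurately prediction-correction methods can track a time-varying optimizer when the Hessian of the cost is allowed to change. The cost is the sum of a fixed convex term and a smooth, strongly convex term whose gradient has $I$ uniformly bounded time derivatives. If the Hessian is static, one convex problem built by extrapolating past costs is known to predict the next optimizer with error $O(T_s^I)$, where $T_s$ is the sampling period. Otherwise the extrapolated cost may be non-convex.

We consider methods that store $M\ge I$ costs and, at each sample, evaluate a fixed number of gradients and solve $m$ prediction problems exactly. Each problem must be uniquely solvable for all stored costs with the given curvature bounds. We prove that the optimal worst-case error of these methods is
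$$\Theta\big(T_s^{\,I-(I-1)(1-s/I)^m}\big),$$
where $s\le I$ is the highest order of a convexity-preserving extrapolation formula on $M$ costs. We have $s=1$ exactly when $M$ is smaller than the condition number $\kappa$. Whenever $s<I$, reaching order $I$ takes $\Theta(\log\log(1/T_s))$ solves per sample. The lower bound holds already in dimension one, for randomized methods and nonlinear prediction rules. Storing more costs restores order $I$ with one solve, but the optimal error constant then grows as $\kappa^{I-1}$.

## 1. Introduction

When an optimization problem is fed by a data stream, its solution moves while it is being computed. We study problems of the form
$$x^*(t)=\arg\min_{x\in\mathbb R^n}\ f(x;t)+g(x),\qquad t\ge0,\tag{1}$$
where $f(\cdot;t)$ is $\mu$-strongly convex and $L$-smooth, and $g$ is closed, convex and proper. The first $I\ge2$ time derivatives of $\nabla f$ are bounded by $C$. The cost is observed at the times $t_k=kT_s$, with $0<T_s<1$, and we write $f_k=f(\cdot;t_k)$ and $x_k^*=x^*(t_k)$. A prediction-correction method estimates $x_k^*$ from past costs, and refines the estimate once $f_k$ is revealed.

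Bastianello, Carli and Simonetto (2023) predict by minimizing $\hat f_k+g$, where
$$\hat f_k=\sum_{i=1}^I\ell_if_{k-i},\qquad \ell_i=(-1)^{i-1}\binom Ii.\tag{2}$$
They assume that the Hessian of $f$ does not depend on time. Then $\hat f_k$ is strongly convex, and the minimizer of $\hat f_k+g$ is within $CT_s^I/\mu$ of $x_k^*$ (their Lemma 3). With $N_P$ prediction and $N_C$ correction steps of a $\lambda$-contractive solver, their Theorem 1 bounds the asymptotic error by a multiple of $\lambda^{N_C}(T_s^I+\lambda^{N_P}T_s)$. Neither result requires a smooth trajectory $x^*(t)$.

As they point out, $\hat f_k$ need not be convex if the Hessian varies. Gradient steps can still be applied to it, but convex solvers, proximal maps and dual oracles are no longer guaranteed to apply. One may hope that a better designed convex prediction problem removes the hypothesis at no cost. We show that it does not, and we determine what is lost. Our contributions are as follows.

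1. We propose a method that solves $m$ strongly convex problems per sample. Without a static Hessian, its error is at most a multiple of
$$\lambda^{N_C}\big(T_s^I+\lambda^{N_P}T_s^{p_m}\big),\qquad p_m=I-(I-1)(1-s/I)^m.$$
The integer $s$ is computed by linear programming from $I$, $\kappa=L/\mu$ and the number $M\ge I$ of stored costs (Theorem 1).

2. We prove a lower bound of the same form, with the same exponent $p_m$ and another constant in place of $\lambda$ (Theorem 2). It covers all methods that access the stored costs through gradient evaluations and, during prediction, through problems that are uniquely solvable for all $\mu$-strongly convex, $L$-smooth costs. For example, if $M<\kappa$, one such problem and a fixed number of gradients achieve order $2-1/I$ and no more. Second order is then out of reach for every finite $I$.

3. We show that long memory does not restore the static-Hessian bound. With one solve, a fixed number of gradients and enough stored costs, the optimal error for small $T_s$ is proportional to $\kappa^{I-1}CT_s^I/\mu$ (Theorem 3, for $\kappa\ge8$).

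### 1.1. Related work

Taylor-based prediction (Simonetto et al., 2016) attains second order under bounds on third derivatives of the cost. Kamijima et al. (2025) attain any order without a static Hessian by extrapolating iterates, provided the corresponding derivative of $x^*(t)$ is bounded. Our assumptions imply neither kind of bound. See also Lin et al. (2026) on sparse extrapolation, and Musavi et al. (2026) on allocating prediction and correction steps.

Madden et al. (2021) prove a tracking lower bound for first-order methods when only the displacement of the optimizer is bounded. Van Scoy and Bianchin (2025) bound the convergence rate of gradient-based filters that contain a model of the time variation. Lower bounds that allow exact subproblem solves are known for static problems (Arjevani and Shamir, 2015; Woodworth and Srebro, 2016). The first of these is closest to our model, since it also excludes non-convex subproblems. We know of no earlier bound that relates the number of solves to the order in $T_s$.

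Several of our ingredients are classical. The method is a defect correction (Stetter, 1978), similar to the gradient-corrected subproblems of Shamir et al. (2014). Linear programming duality is a standard tool for multistep formulas with constrained coefficients (e.g., Lenferink, 1989). Nested intervals are familiar from one-dimensional oracle bounds (Nemirovsky and Yudin, 1983). The new ingredient is a gluing argument which shows that unique solvability limits what an exact solve can discover.

**Organization.** Section 2 collects background. Section 3 defines the class of methods and the proposed algorithm. Section 4 gives the matching bounds, and Section 5 treats longer memory and smoother Hessians. The proofs are in the appendices.

## 2. Mathematical Background

### 2.1. Notation

Fix $0<\mu<L$. We denote by $\mathcal S_{\mu,L}$ the twice differentiable functions on $\mathbb R^n$ whose Hessian has spectrum in $[\mu,L]$, and by $\Gamma_0$ the closed, convex and proper functions. Gradients are taken in $x$. We set
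$$\kappa=\frac L\mu,\qquad\bar\mu=\frac{L+\mu}2,\qquad\lambda=\frac{L-\mu}{L+\mu},$$
so that $[\mu,L]=\bar\mu\,[1-\lambda,1+\lambda]$.

We fix a $C^\infty$ function $\psi:\mathbb R\to[0,1]$ with compact support in $(-1,1)$, with $\psi=1$ on $[-\frac12,\frac12]$ and $|\psi'|\le3$. We put
$$c_\psi=\sum_{d=0}^I\ \max_{0\le\alpha\le I}\big\|(z^d\psi(z))^{(\alpha)}\big\|_\infty\ge1.$$

### 2.2. Convex analysis

Let $h\in\mathcal S_{\mu,L}$, $g\in\Gamma_0$, and let $x^*$ minimize $h+g$. Strong monotonicity gives
$$v\in\nabla h(y)+\partial g(y)\quad\Longrightarrow\quad\|y-x^*\|\le\|v\|/\mu.\tag{3}$$
A *forward-backward step* from $x$ along $v$ is $x^+=\operatorname{prox}_{g/\bar\mu}(x-v/\bar\mu)$. The proximal map is non-expansive and $x\mapsto x-\nabla h(x)/\bar\mu$ is $\lambda$-contractive. Hence
$$\|x^+-x^*\|\le\lambda\|x-x^*\|+(1-\lambda)\|v-\nabla h(x)\|/\mu.\tag{4}$$

### 2.3. Approximation theory

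Let $u\in C^I(\mathbb R_+)$, and let $\hat u$ be the polynomial of degree less than $I$ that interpolates $u$ at distinct nodes $z_1,\dots,z_I$. Then (Quarteroni et al., 2007, Theorem 8.2)
$$|u(t)-\hat u(t)|\le\frac{\|u^{(I)}\|_\infty}{I!}\prod_{i=1}^I|t-z_i|.\tag{5}$$
Taking inner products with unit vectors extends (5) to vector functions.

We also use the Landau–Kolmogorov inequality on the half-line (DeVore and Lorentz, 1993, Chapter 2, §5). If $u$ and $u^{(I)}$ are bounded, then
$$\|u^{(s)}\|_\infty\le c(I)\,\|u\|_\infty^{1-s/I}\,\|u^{(I)}\|_\infty^{s/I},\qquad1\le s\le I.\tag{6}$$

## 3. Prediction-Correction Algorithms

### 3.1. Methodology

Let $M\ge I$ be the number of stored costs. For a tuple $h=(h_1,\dots,h_M)$, write $\nabla h(x)=(\nabla h_1(x),\dots,\nabla h_M(x))$. An *evaluation* at a chosen point $x$ returns $\nabla h(x)$. A *solve* returns points that are defined implicitly, as follows.

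**Definition 1 (Well-posed problem).** A problem with $d$ stages is a set $\mathcal R\subseteq(\mathbb R^n\times\mathbb R^{nM})^d$. It is *well posed* if, for every $h\in\mathcal S_{\mu,L}^M$, exactly one list $(x^1,\dots,x^d)$ satisfies
$$\big(x^j,\nabla h(x^j)\big)_{j=1}^d\in\mathcal R.$$
Solving the problem returns these points and gradients.

**Example 1.** Let $\phi\in\Gamma_0$, and let $w\in\mathbb R^M$ have entries of either sign. If $\sum_iw_ih_i+\phi$ is strongly convex for every $h\in\mathcal S_{\mu,L}^M$, its optimality condition is a well-posed problem with one stage. This includes exact minimization of $h_i+g$, the proximal map of $h_i$, the dual gradient $\nabla h_i^*$, and the $x$-update of ADMM.

Definition 1 also admits nonlinear combinations of the gradients, and coupled systems. For instance, minimizing the infimal convolution of two stored costs plus $g$ takes two stages.

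**Definition 2 (Method).** A method with budget $(m,N_P,N_C)$, where $m,N_C\ge0$ and $N_P\ge1$, performs two phases in each period $k\ge M$.

- *Prediction.* With $h=(f_{k-1},\dots,f_{k-M})$, it makes at most $N_P$ evaluations and solves well-posed problems with at most $m$ stages in total, in any order.
- *Correction.* With $h=(f_k,\dots,f_{k-M+1})$, it makes at most $N_C$ evaluations and outputs $x_k$.

The method knows $g$, $T_s$ and the constants of the problem class. It may remember all previous answers, use randomness, and perform unlimited computation. We assume that its runs are measurable.

The case $N_C=0$ measures pure prediction error. Solves are excluded from the correction phase because one of them would return $x_k^*$.

### 3.2. Prediction methods

#### 3.2.1. Convexity-preserving extrapolation

Weights $w\in\mathbb R^M$ have *order* $d\ge1$ if $\sum_{i=1}^Mw_iP(-i)=P(0)$ for every polynomial $P$ of degree less than $d$. Such weights sum to one, so
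$$\sum_iw_i\nabla^2h_i\succeq\bar\mu\,(1-\lambda\|w\|_1)\,\mathrm{Id}\qquad\text{for all }h\in\mathcal S_{\mu,L}^M,$$
with equality for suitable quadratics. Thus $w$ preserves convexity exactly when $\|w\|_1\le1/\lambda$. We define
$$\Lambda_d=\min\{\|w\|_1: w\text{ has order }d\},\qquad s=\max\{d\le I:\Lambda_d\le1/\lambda\}.$$
Since $\Lambda_1=1$, we have $s\ge1$. With the convention $0^0=1$, we set
$$\theta=1-s/I,\qquad p_m=I-(I-1)\theta^m.\tag{7}$$
Equivalently, $p_0=1$ and $p_{m+1}=s+\theta p_m$.

**Lemma 1.** *(i) We have $s\le1+\sqrt{(M-1)/(\kappa-1)}$, and $s=1$ if and only if $M<\kappa$.*

*(ii) If $s<I$, there exist $\lambda'<\lambda$, $B\ge1$ and polynomials $P_0,P_1,\dots$ of degree at most $s$, with coefficients in $[0,B]$, such that*
$$P_\nu(0)=1,\qquad|P_\nu(-\nu-i)|\le\lambda'\qquad(\nu\ge0,\ 1\le i\le M).$$

*Proof.* See Appendix A.1. ∎

#### 3.2.2. Defect-corrected prediction

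Choose weights $w$ of order $s$ with $\|w\|_1\le1/\lambda$, and define
$$\tilde f_k=\sum_{i=1}^Mw_if_{k-i},\qquad D_k=\nabla\hat f_k-\nabla\tilde f_k.$$
When $s=1$ we may take $\tilde f_k=f_{k-1}$. The algorithm treats the convex cost $\tilde f_k$ implicitly and the defect $D_k$ explicitly.

**Algorithm 1.** Start from any $u_M$. In period $k$:

1. Evaluate at $y^0=u_k$. Obtain $u_{k+1}$ by a forward-backward step from $u_k$ along $\nabla f_{k-1}(u_k)$.
2. For $j=0,\dots,m-1$, solve
$$y^{j+1}=\arg\min_x\Big\{\tilde f_k(x)+g(x)+\langle D_k(y^j),x\rangle+\tfrac12T_s^I\|x-y^j\|^2\Big\}.\tag{8}$$
3. From $y^m$, take $N_P$ forward-backward steps along $\nabla\hat f_k$.
4. Once $f_k$ is revealed, take $N_C$ further steps along $\nabla f_k$, and output the result as $x_k$.

Problem (8) is of the type in Example 1. The gradients at each $y^j$ are part of an earlier answer, so step 3 needs only $N_P-1$ new evaluations. The algorithm therefore has budget $(m,N_P,N_C)$.

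## 4. Optimal Tracking Error

### 4.1. Assumptions

**Assumption 1.** We have $g\in\Gamma_0$ and $f(\cdot;t)\in\mathcal S_{\mu,L}$ for all $t\ge0$. For every $x$, the map $t\mapsto\nabla f(x;t)$ is $C^I$, and
$$\|\partial_t^\alpha\nabla f(x;t)\|\le C\qquad(1\le\alpha\le I,\ t\ge0).$$

By (3) and (5), this implies
$$\|x_k^*-x_{k-1}^*\|\le CT_s/\mu,\qquad\sup_x\|\nabla\hat f_k(x)-\nabla f_k(x)\|\le CT_s^I.\tag{9}$$

The optimal tracking error for a given budget is
$$\mathcal E=\inf_{\text{methods}}\ \sup_{(f,g)}\ \mathbb E\Big[\limsup_{k\to\infty}\|x_k-x_k^*\|\Big],$$
where $(f,g)$ ranges over the problems satisfying Assumption 1.

Definition 1 refers to all tuples in $\mathcal S_{\mu,L}^M$, although consecutive costs are close to each other. For strongly convex prediction problems, this is no additional restriction.

**Lemma 2.** *Fix $k\ge M$, $w\in\mathbb R^M$, $\phi\in\Gamma_0$ and $\sigma>0$. If $\sum_iw_if_{k-i}+\phi$ is $\sigma$-strongly convex for every $f$ satisfying Assumption 1, then so is $\sum_iw_ih_i+\phi$ for every $h\in\mathcal S_{\mu,L}^M$.*

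*Proof.* See Appendix A.2. ∎

### 4.2. Convergence

With a static Hessian, $D_k$ is constant in $x$. In general it is Hölder continuous with a small constant.

**Lemma 3.** *Under Assumption 1, there is $c=c(\mu,L,C,I,M)$ such that*
$$\|D_k(x)-D_k(y)\|\le c\,T_s^s\,\|x-y\|^\theta\qquad\text{for all }x,y.$$

*Proof.* See Appendix A.3. ∎

Each solve therefore turns an error $r$ into an error of about $T_s^sr^\theta$. This is the recursion for $p_m$.

**Theorem 1.** *Let Assumption 1 hold. There are $A,T_0>0$, depending only on $(\mu,L,C,I,M)$, such that for every budget and every $T_s\le T_0$, Algorithm 1 satisfies*
$$\limsup_{k\to\infty}\|x_k-x_k^*\|\le\lambda^{N_C}\Big(\frac C\mu T_s^I+A\,\lambda^{N_P}T_s^{p_m}\Big).$$

*Proof.* See Appendix A.4. ∎

### 4.3. Lower bound

**Theorem 2 (Order barrier).** *There are $a,b>0$, depending only on $(\mu,L,C,I,M)$, such that for every $n\ge1$, every $T_s\in(0,1)$ and every budget in Definition 2,*
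$$\mathcal E\ge a\,e^{-bN_C}\big(T_s^I+e^{-bN_P}T_s^{p_m}\big).$$
*The bound holds already for $g\equiv0$ and $f$ of class $C^\infty$.*

*Proof.* See Appendix B. ∎

The proof hides each $x_k^*$ in a chain of nested intervals. At most levels the next interval is selected by a static perturbation of the gradient, which delays evaluations but not solves. At $m$ levels, called gates, the perturbation depends on time. Suppose a solve found the correct subinterval of a gate for two suitably related perturbations. We could then glue them into a single tuple in $\mathcal S_{\mu,L}^M$ for which the problem has two solutions. Hence each gate costs one stage, except with small probability.

The constants in Theorems 1 and 2 do not depend on $m$, which gives the following.

**Corollary 1.** *Fix $(\mu,L,C,I,M,N_P,N_C)$. As $T_s\to0$, we have $\mathcal E=\Theta(T_s^{p_m})$ uniformly in $m$. If $s<I$, then a choice $m=m(T_s)$ gives $\mathcal E=O(T_s^I)$ if and only if*
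$$m\ge\frac{\log\log(1/T_s)}{\log\big(I/(I-s)\big)}-O(1).$$

*Proof.* The first claim follows from the two theorems and $p_m\le I$. For the second, $T_s^{p_m-I}$ is bounded if and only if $\theta^m\log(1/T_s)$ is bounded. ∎

**Example 2.** With $M=I$ stored costs, as in (2), the optimal orders are as follows.

| Setting | $m=0$ | $m=1$ | $m=2$ | $m=3$ |
|---|---|---|---|---|
| $I=2$, $\kappa>2$ | $1$ | $3/2$ | $7/4$ | $15/8$ |
| $I=3$, $\kappa>3$ | $1$ | $5/3$ | $19/9$ | $65/27$ |
| $I=3$, $4/3<\kappa\le3$ | $1$ | $7/3$ | $25/9$ | $79/27$ |

**Remark 1 (Static Hessian).** If the Hessian is static, $\nabla\hat f_k-\nabla f_{k-1}$ is a constant vector, which one evaluation reveals. One well-posed problem then gives error at most $CT_s^I/\mu$, for every $\kappa$. The loss for $m\ge1$ is thus caused by the variation of the Hessian.

For $m=0$, the second construction in Appendix B.3 has the form $\frac{\bar\mu}2(x-\epsilon t)^2+f_0(x)$. So, with a fixed number of gradient evaluations, the first-order term in the bound of Bastianello et al. (2023) is unavoidable under their own assumptions.

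**Remark 2 (Scope).** The barrier is computational. By (3) and (9), an oracle returning a stationary point of the possibly non-convex function $\hat f_k+g$ would give order $I$ in one call. The hard costs depend on $T_s$ and on the budget, and their third derivatives in $x$ are not uniformly bounded. We do not match $b$ with $\log(1/\lambda)$.

## 5. Longer Memory and Smoother Hessians

### 5.1. Storing more costs

Taking $M$ proportional to $\kappa$ makes $s=I$, so that one solve gives order $I$. The loss then moves to the constant.

**Theorem 3.** *Let $m=1$. There are $a_I,A_I>0$, depending only on $I$, and an absolute constant $b_0$ with the following properties.*

*(i) If $M\ge A_I\kappa$, then $\mathcal E\le A_I\,\kappa^{I-1}\,CT_s^I/\mu$.*

*(ii) If $\kappa\ge8$, then for every $M\ge I$ and all $T_s$ below a threshold independent of $M$,*
$$\mathcal E\ge a_I\,e^{-b_0(N_P+N_C)}\,\kappa^{I-1}\,CT_s^I/\mu.$$

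*Proof.* See Appendix C.1. ∎

### 5.2. Smoother Hessians

**Assumption 2.** For $1\le\alpha\le I$ and all $t\ge0$, the map $\partial_t^\alpha\nabla f(\cdot;t)$ is $C$-Lipschitz.

Under this assumption $\hat f_k$ is convex for small $T_s$, so Lemma 2 has no analogue and a solver that accepts $\hat f_k$ gives order $I$. Definition 2 still covers the situation in which one only has proximal or dual oracles of the observed costs, and there a barrier remains.

**Proposition 1.** *Fix $(\mu,L,C,I,M)$ and a budget with $1+ms\le I$. Over the problems satisfying Assumptions 1 and 2, the optimal error of the methods in Definition 2 is $\Theta(T_s^{1+ms})$ as $T_s\to0$. In particular, if $M<\kappa$, then $I-1$ stages are necessary and sufficient for order $I$.*

*Proof.* See Appendix C.2. ∎

## Appendix A. Proofs of Lemmas 1–3 and Theorem 1

### A.1. Proof of Lemma 1

Linear programming duality gives
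$$\Lambda_d=\max\{P(0):\ \deg P<d,\ |P(-i)|\le1\text{ for }1\le i\le M\}.$$

(i) The Chebyshev polynomial of degree $s-1$ is at least $1+(s-1)^2u$ at $1+u$, for $u\ge0$. Mapping $[-M,-1]$ onto $[-1,1]$, we obtain
$$1+\frac{2(s-1)^2}{M-1}\le\Lambda_s\le\frac1\lambda=1+\frac2{\kappa-1}.$$
This gives the bound on $s$, and hence $s=1$ when $M<\kappa$. If $M\ge\kappa$, take $w_1=M/(M-1)$, $w_M=-1/(M-1)$ and all other weights zero. These weights have order two and $\|w\|_1\le1/\lambda$.

(ii) Let $P$ attain $\Lambda_{s+1}$, and set $\lambda'=1/\Lambda_{s+1}<\lambda$. Write $P(z)/P(0)=\prod_j(1-z/\zeta_j)$, with at most $s$ nonzero complex roots $\zeta_j$. Define
$$P_\nu(z)=\prod_j\Big(1+\frac z{|\zeta_j|+\nu}\Big).$$
Its coefficients lie in $[0,B]$ with $B=P_0(1)$. For each integer $i\in[1,M]$, the reverse triangle inequality gives
$$|P_\nu(-\nu-i)|=\prod_j\frac{\big||\zeta_j|-i\big|}{|\zeta_j|+\nu}\le\prod_j\frac{|\zeta_j+i|}{|\zeta_j|}=\frac{|P(-i)|}{P(0)}\le\lambda'.\qquad∎$$

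### A.2. Proof of Lemma 2

Let $c_w=\bar\mu(\sum_iw_i-\lambda\|w\|_1)$, so that $\sum_iw_i\nabla^2h_i\succeq c_w\mathrm{Id}$ for all $h\in\mathcal S_{\mu,L}^M$. It suffices to show that $\Phi=\phi+\frac12(c_w-\sigma)\|\cdot\|^2$ is convex.

Fix $z\in\mathbb R^n$ and $\eta>0$. Define $f$ by
$$\partial_{x_j}f(x;t)=\bar\mu x_j+\varphi(t)\int_{z_j}^{x_j}\psi\Big(\frac{u-z_j}\eta\Big)du,\qquad\varphi(t)=-\bar\mu\lambda\sum_{i=1}^M\operatorname{sign}(w_i)\,\psi\Big(\frac{2(t-t_{k-i})}{T_s}\Big).$$
The Hessian is diagonal with entries in $[\mu,L]$, and the time derivatives of the gradient are $O(\eta)$. So Assumption 1 holds for small $\eta$.

Near $z$ we have $\sum_iw_i\nabla^2f_{k-i}=c_w\mathrm{Id}$, so $\Phi$ is convex near $z$. A function with convex domain that is convex near every point is convex. ∎

### A.3. Proof of Lemma 3

For a unit vector $v$, let $u(t)=\langle v,\nabla f(x;t)-\nabla f(y;t)\rangle$. Set $\ell_i=0$ for $i>I$. Both $\ell$ and $w$ have order $s$, so $\ell-w$ annihilates polynomials of degree less than $s$. Subtracting from $u$ its Taylor polynomial of degree $s-1$ at $t_k$ gives
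$$|\langle v,D_k(x)-D_k(y)\rangle|=\Big|\sum_{i=1}^M(\ell_i-w_i)u(t_{k-i})\Big|\le\Big(2^I+\frac1\lambda\Big)(MT_s)^s\|u^{(s)}\|_\infty.\tag{10}$$
Since $\|u\|_\infty\le L\|x-y\|$ and $\|u^{(I)}\|_\infty\le2C$, the claim follows from (6). ∎

### A.4. Proof of Theorem 1

By (4) and (9),
$$\|u_{k+1}-x_{k+1}^*\|\le\lambda\|u_k-x_k^*\|+3CT_s/\mu.$$
Hence $\|u_k-x_k^*\|\le A_0T_s$ for all large $k$, where $A_0=4C/(\mu(1-\lambda))$. Fix such a $k$ and write $e_j=\|y^j-x_k^*\|$.

By the optimality condition of (8), the set $\nabla f_k(y^{j+1})+\partial g(y^{j+1})$ contains
$$(\nabla f_k-\nabla\hat f_k)(y^{j+1})+D_k(y^{j+1})-D_k(y^j)-T_s^I(y^{j+1}-y^j).$$
From (3), (9) and Lemma 3, for some $c_1=c_1(\mu,L,C,I,M)$,
$$e_{j+1}\le c_1\big[T_s^I+T_s^s(e_j+e_{j+1})^\theta+T_s^I(e_j+e_{j+1})\big].\tag{11}$$

As $\theta<1$, we can choose $A\ge A_0$ such that $c_1(1+(2z)^\theta)\le z/2$ for all $z\ge A$. Choose also $T_0<\min\{1,1/(4c_1)\}$. We prove by induction that $e_j\le AT_s^{p_j}$. This holds for $j=0$.

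Suppose it holds for $j$, and let $z=\max\{A,e_{j+1}T_s^{-p_{j+1}}\}$. Since $1\le p_j\le p_{j+1}\le I$, we have $e_j+e_{j+1}\le2zT_s^{p_j}$. Using $p_{j+1}=s+\theta p_j$ in (11),
$$e_{j+1}T_s^{-p_{j+1}}\le c_1\big[1+(2z)^\theta+2zT_s\big]<z.$$
Thus $z=A$, which completes the induction.

By (4) and (9), the error after step 3 is at most $\lambda^{N_P}e_m+CT_s^I/\mu$. Step 4 multiplies this bound by $\lambda^{N_C}$. ∎

## Appendix B. Proof of Theorem 2

We take $n=1$ and $g\equiv0$, and write $f'$, $f''$ for derivatives in $x$. For $n>1$, add $\frac{\bar\mu}2\sum_{j\ge2}x_j^2$ to every cost below, and say that a point lies in an interval when its first coordinate does. The proofs are otherwise unchanged.

### B.1. A family of random costs

Fix $H>0$, $\omega>0$, $\epsilon\in(0,1/8]$, and integers $G\ge0$ and $R\ge2$. Let $\beta=\epsilon^2/2$.

**Trees.** For each $k\ge M$ we build a tree of open intervals, called *cells*, with levels $1,\dots,(G+1)R$. A cell $v$ of level $i$ has center $c_v$ and radius $r_v=r_i$. The root of tree $k$ has center $\omega t_k$ and radius $r_1\le\omega T_s/2$, so the roots are disjoint.

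A non-leaf cell of level $i$ has $K_i\ge2$ children. Child $\xi\in\{1,\dots,K_i\}$ has center $c_v+\xi\delta_i$, where
$$K_i\delta_i\le\epsilon r_i,\qquad r_{i+1}=\epsilon\delta_i.\tag{12}$$
The children are disjoint and lie in the middle half of their parent.

Levels $(j-1)R+1,\dots,jR$ form *block* $j$, and we write $\bar r_j=r_{jR}$. Levels $R,2R,\dots,GR$ are the *gates*. At every other non-leaf level we take $K_i=2$ and $\delta_i=\epsilon r_i/2$, so that $r_{i+1}=\beta r_i$.

**Costs.** Each non-leaf cell $v$ receives an independent random *label*. If $v$ has level $i$ in tree $k$, its label determines an index $\xi_v$, uniform on $\{1,\dots,K_i\}$, and a smooth function $q_v$ with
$$q_v(t_k)=\xi_v\delta_i,\qquad\|q_v\|_\infty\le\epsilon r_i.\tag{13}$$
Unless stated otherwise, $q_v\equiv\xi_v\delta_i$. We define $f$ by $f(0;t)=0$ and the locally finite sum
$$f'(x;t)=H\Big[x-\omega t-\sum_{v\text{ non-leaf}}\psi\Big(\frac{x-c_v}{r_v}\Big)q_v(t)\Big].\tag{14}$$
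The cells containing a given $x$ form a chain, and $x$ lies in the middle half of all but the last. So at most one term of the sum contributes to $f''$, and
$$|f''(x;t)/H-1|\le3\epsilon.\tag{15}$$

In tree $k$, following the indices from the root gives a path $V_1\supset V_2\supset\cdots\supset V_{(G+1)R}$. By (13) and (14), $f'(\cdot;t_k)$ vanishes at the center of the last cell. This center is therefore $x_k^*$, and it lies in the middle half of every $V_i$. Hence
$$x\notin V_i\quad\Longrightarrow\quad|x-x_k^*|\ge r_i/2.\tag{16}$$

### B.2. Supporting results

Suppose that every realization of $f$ satisfies Assumption 1, and fix a method. A *call* is an evaluation or a solve. We count the output $x_k$ as one more evaluation at the end of period $k$. When discussing tree $k$, we consider only the calls of periods up to $k$.

A call *enters* a cell if one of its points lies in that cell. We say that a non-leaf cell $v$ is *jumped* if the first call entering it is a solve, and all points of this call that lie in $v$ lie in child $\xi_v$.

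**Lemma 4.** *Fix the randomness of the method and all labels except that of $v$. Whether some call enters $v$ does not depend on the label of $v$. Neither do the period and type of the first such call, nor the point or problem submitted in it.*

*Proof.* The label of $v$ affects gradients only in $v$. Suppose that under one label the answer to a call has no point in $v$. The same answer is valid under every other label, and by uniqueness it is the one returned. By induction, the runs coincide until a call enters $v$. That call then enters $v$ under every label. ∎

**Lemma 5 (Gluing).** *In the setting of Lemma 4, suppose that the first call entering $v$ is a solve, and let $\mathcal T$ be the sampling times of the costs stored at that moment. Consider two labels of $v$, with indices $\xi<\tilde\xi$ and functions $q,\tilde q$. Suppose that there is a smooth function $\chi$, supported in $v$, equal to $0$ on child $\xi$ and to $1$ on child $\tilde\xi$, such that*
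$$\mu+3\epsilon H\le H\big[1-(\tilde q(t)-q(t))\chi'(x)\big]\le L-3\epsilon H\qquad(x\in\mathbb R,\ t\in\mathcal T).\tag{17}$$
*Then $v$ is not jumped under both labels.*

*Proof.* Let $f$ and $\check f$ be the costs under the first and second label. For $t\in\mathcal T$, define $h_t$ by
$$h_t'(x)=f'(x;t)-H(\tilde q(t)-q(t))\chi(x).$$
By (15) and (17), $h_t\in\mathcal S_{\mu,L}$. Outside $v$, the function $h_t'$ agrees with both $f'(\cdot;t)$ and $\check f'(\cdot;t)$. It agrees with the former on child $\xi$, and with the latter on child $\tilde\xi$.

If $v$ were jumped under both labels, both answers would therefore solve the submitted problem for the tuple $(h_t)_{t\in\mathcal T}$. The first answer has a point in child $\xi$ and the second has none. This contradicts Definition 1. ∎

The next lemma converts bounds on jumps into a bound on the error. It accounts for methods that work ahead on future samples.

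**Lemma 6 (Counting).** *Suppose that one of the following holds.*

*(a) $G=m$, $R=8(N_P+N_C+1)$, and $\sum_{j=1}^G\Pr(V_{jR}\text{ is jumped})\le1/4$ in every tree.*

*(b) $G=0$, $R=8(N_C+1)$, and $q_v(t_{k'})=0$ whenever $v$ belongs to tree $k$ and $k'<k$.*

*Then $\mathbb E[\limsup_k|x_k-x_k^*|]\ge\bar r_{G+1}/4$, where the expectation includes the labels. In particular, the same bound holds for some fixed realization of $f$.*

*Proof.* (a) Fix tree $k$. The *depth* of a point of $V_1$ is the largest $i$ such that the point lies in $V_i$. Let $X_k$ and $Y_k$ count the points in $V_1$ of solves and of evaluations, respectively. Let $Z_k$ count the indices $j\le G+1$ for which $V_{jR}$ is entered.

Let $F_i$ be the event that $V_i$ is entered, and is first entered by an evaluation. For a non-leaf cell $v$ of level $i$, the event $V_i=v$ depends only on the labels of the strict ancestors of $v$. By Lemma 4, the point of that evaluation does not depend on $\xi_v$, so it lies in child $\xi_v$ with conditional probability at most $1/2$. Therefore
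$$\Pr(F_i)\le2\,\mathbb E[\text{number of evaluation points of depth }i].\tag{18}$$
At the leaf level, (18) is immediate.

Suppose that $V_{jR}$ is entered. Then $V_i$ is entered for every $i$ in block $j$. If $F_i$ fails for one of these $i$, the first call entering $V_i$ is a solve. Either this solve has a point whose depth is in block $j$, or all its points in $V_i$ have depth greater than $jR$. In the second case $j\le G$, the solve is also the first call entering $V_{jR}$, and $V_{jR}$ is jumped. Thus
$$\mathbf 1\{V_{jR}\text{ entered}\}\le\frac1R\sum_{i\in\text{block }j}\mathbf 1\{F_i\}+\#\{\text{solve points with depth in block }j\}+\mathbf 1\{j\le G,\ V_{jR}\text{ jumped}\}.$$
Summing over $j$ and using (18) gives
$$\mathbb EZ_k\le\frac2R\,\mathbb EY_k+\mathbb EX_k+\frac14.$$

The roots are disjoint. Over the first $k_0$ periods, we therefore have $\sum X_k\le mk_0$ and $\sum Y_k\le(N_P+N_C+1)k_0$. The average of $\mathbb EZ_k$ over these periods is at most $G+\frac12$, and so
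$$\limsup_k\mathbb E[G+1-Z_k]\ge\tfrac12.\tag{19}$$

If $Z_k=z\le G$, then $x_k\notin V_{(z+1)R}$. Since $\bar r_{z+1}\ge2^{G-z}\bar r_{G+1}\ge(G+1-z)\bar r_{G+1}$, (16) gives
$$|x_k-x_k^*|\ge(G+1-Z_k)\,\bar r_{G+1}/2.$$
This also holds when $Z_k=G+1$. The variables $G+1-Z_k$ are bounded, so (19) and the reverse Fatou lemma give the claim.

(b) The labels of tree $k$ affect no answer before the correction phase of period $k$. Hence Lemma 4 and (18) remain valid if we consider only the evaluations of that phase and the output. This gives $\mathbb EZ_k\le2(N_C+1)/R=1/4$. So (19) holds, and we conclude as before. ∎

### B.3. Proof of Theorem 2

Take $H=\bar\mu$ and $\omega=\epsilon$, with
$$\epsilon\le\min\{1/8,\ \lambda/3,\ C/(3\bar\mu)\}.$$
If $s<I$, take $\lambda'$, $B$ and $P_\nu$ from Lemma 1, and decrease $\epsilon$ so that
$$3\epsilon+\lambda'/(1-3\epsilon)\le\lambda.\tag{20}$$
By (15), the costs below belong to $\mathcal S_{\mu,L}$.

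**First construction: the term $T_s^I$.** Take $G=0$, $R=8(N_C+1)$ and $r_1=\beta T_s^I/c_\psi$. In tree $k$, set
$$q_v(t)=\xi_v\delta_i\,\psi\big((t-t_k)/T_s\big).$$
For $1\le\alpha\le I$,
$$|\partial_t^\alpha f'|\le\bar\mu\Big(\epsilon+\epsilon c_\psi T_s^{-I}\sum_ir_i\Big)\le2\bar\mu\epsilon\le C.$$
Lemma 6(b) applies with $\bar r_1=\beta^RT_s^I/c_\psi$. With $a_1=\beta^8/(4c_\psi)$ and any $b_1\ge8\log(1/\beta)$, it gives
$$\mathcal E\ge a_1e^{-b_1N_C}T_s^I.\tag{21}$$

**Second construction: the term $T_s^{p_m}$.** Suppose that $s<I$ or $m=0$. Take $G=m$, $R=8(N_P+N_C+1)$ and $r_1=\beta T_s$. At gate $j$, that is, at level $jR$, use the parameters
$$K=2^{s+3+m-j},\qquad\tau=\bar r_j^{1/I},\qquad\delta=\frac{\epsilon\,\bar r_j}{c_\psi BK^2}\Big(\frac{T_s}\tau\Big)^s.\tag{22}$$
The label of a gate cell is a pair $(\xi,\gamma)$, uniform on $\{1,\dots,K\}\times[0,BK]^s$. In tree $k$, its function is
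$$q_v(t)=\delta\Big(\xi+\sum_{d=1}^s\gamma_dz^d\Big)\psi\Big(\frac{t-t_k}\tau\Big),\qquad z=\frac{t-t_k}{T_s}.$$

*Radii.* We have $\bar r_1=\beta^RT_s$ and
$$\bar r_{j+1}=\eta_jT_s^s\,\bar r_j^{\,\theta},\qquad\eta_j=\frac{2\beta^R}{c_\psi B\,4^{s+3+m-j}}\le1.\tag{23}$$
Hence
$$\bar r_{m+1}=T_s^{p_m}\,\beta^{R\theta^m}\prod_{j=1}^m\eta_j^{\theta^{m-j}}.$$
Here $\log(1/\eta_j)$ is at most a constant times $R+m-j$. Moreover, $\sum_{i\ge0}(R+i)\theta^i$ is at most a constant times $R$, and $R\le16(N_P+N_C)$. For a large enough $b_1=b_1(\mu,L,C,I,M)$, we obtain
$$\bar r_{m+1}\ge r_*:=e^{-b_1(N_P+N_C)}T_s^{p_m}.$$

*Admissibility.* If $m=0$ there are no gates, and Assumption 1 holds. If $m\ge1$, assume for now that $r_*\ge T_s^I$. By (23), $\bar r_j<T_s^I$ would imply $\bar r_{j+1}<T_s^I$, and eventually $\bar r_{m+1}<T_s^I$. So every $\bar r_j$ is at least $T_s^I$, and $T_s\le\tau\le1$ at every gate.

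In the variable $(t-t_k)/\tau$, the polynomial in $q_v$ has coefficients at most $BK(\tau/T_s)^s$. Therefore
$$\|q_v^{(\alpha)}\|_\infty\le\delta BK(\tau/T_s)^sc_\psi\tau^{-\alpha}=\frac{\epsilon\,\bar r_j}{K\tau^\alpha}\qquad(0\le\alpha\le I).\tag{24}$$
Conditions (12) and (13) follow from (22) and (24). A point lies in at most one cell of each level. Also $\bar r_j\tau^{-\alpha}\le1$, and the values of $1/K$ over the gates sum to less than one. Hence $|\partial_t^\alpha f'|\le2\bar\mu\epsilon\le C$ for $1\le\alpha\le I$, and Assumption 1 holds.

*Probability of a jump.* Let $v$ be a cell at gate $j$ of tree $k$, and condition as in Lemma 4. We may suppose that the first call entering $v$ is a solve, made in some period $k-\nu$ with $\nu\ge0$. The stored costs then correspond to $z=-\nu-i$, for $1\le i\le M$.

Let $\pi\in[0,B]^s$ list the coefficients of $z,\dots,z^s$ in $P_\nu$. Let $U_\xi$ be the set of $\gamma$ such that $v$ is jumped under the label $(\xi,\gamma)$. We claim that the translates $U_\xi-\xi\pi$ are pairwise disjoint.

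Otherwise $v$ is jumped under two labels $(\xi,\gamma)$ and $(\xi+\Delta,\gamma+\Delta\pi)$ with $\Delta\ge1$. Their functions satisfy
$$\tilde q(t)-q(t)=\Delta\delta\,P_\nu(z)\,\psi\big((t-t_k)/\tau\big).$$
By Lemma 1(ii), $|\tilde q-q|\le\Delta\delta\lambda'$ at the stored times.

Choose a smooth $\chi$ that equals $1$ on child $\xi+\Delta$ and vanishes at distance at least $(\Delta-\epsilon)\delta$ from the center of that child. Then $\chi$ vanishes on child $\xi$, and by (12) it is supported in $v$. Each transition has length $(\Delta-2\epsilon)\delta>(1-3\epsilon)\Delta\delta$, so we can arrange
$$|\chi'|\le\frac1{(1-3\epsilon)\Delta\delta}.$$
Now (20) gives (17), and Lemma 5 yields a contradiction. This proves the claim.

The translates lie in $[-BK,BK]^s$. Therefore
$$\Pr(v\text{ is jumped})=\frac1K\sum_{\xi=1}^K\frac{\operatorname{vol}U_\xi}{(BK)^s}\le\frac{2^s}K=2^{-3-(m-j)}.$$
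This bound is conditional on all other labels, which determine whether $V_{jR}=v$. It therefore also bounds $\Pr(V_{jR}\text{ is jumped})$. The sum over $j$ is less than $1/4$, so Lemma 6(a) gives $\mathcal E\ge r_*/4$.

**Conclusion.** Define $r_*$ by the same formula for every budget. If $r_*\ge T_s^I$, then $p_m<I$, so $s<I$ or $m=0$. In this case we have shown that $\mathcal E\ge r_*/4$. Together with (21), this gives in all cases
$$\mathcal E\ge a_1e^{-b_1N_C}\max\{T_s^I,r_*\}.$$
The theorem follows with $a=a_1/2$ and $b=2b_1$. ∎

## Appendix C. Proofs of Section 5

### C.1. Proof of Theorem 3

(i) Let $\mathcal L_0,\dots,\mathcal L_{I-1}$ be the Lagrange basis for the nodes $0,-1,\dots,1-I$. The function $\sum_j|\mathcal L_j(u)|$ equals one at $u=0$ and is Lipschitz on $[0,1]$, with a constant $c_2\ge1$ depending only on $I$.

Let $S=\lceil c_2\kappa\rceil$, and extrapolate from the costs $f_{k-1-jS}$, $0\le j<I$. This requires $M\ge1+(I-1)S$. The weights are $\mathcal L_j(1/S)$, and their $\ell_1$-norm is at most $1+1/\kappa<1/\lambda$. Minimizing the extrapolated cost plus $g$ is therefore a well-posed problem. By (3) and (5), its solution has error at most
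$$\frac{CT_s^I}{\mu\,I!}\prod_{j=0}^{I-1}(1+jS)\le\frac C\mu S^{I-1}T_s^I.$$

(ii) In Appendix B.1, take
$$H=2\mu,\quad\epsilon=\tfrac1{16},\quad\omega=\frac C{4\mu},\quad r_1=\frac{\omega T_s}2,\quad G=1,\quad R=8(N_P+N_C+1).$$
Let $W=\kappa/8\ge1$. At the gate, use $K=4$, let the label be the index $\xi$, and set
$$\delta=\frac{CW^{I-1}T_s^I}{16\mu c_\psi},\qquad q_v(t)=\xi\delta\,(1+z)\,\psi(z/W),\qquad z=\frac{t-t_k}{T_s}.$$
Then $\|q_v^{(\alpha)}\|_\infty\le4\delta Wc_\psi(WT_s)^{-\alpha}$ for $0\le\alpha\le I$.

The radius $\bar r_1$ is proportional to $T_s$, and $I\ge2$. So for $T_s$ below a threshold independent of $M$,
$$WT_s\le1,\qquad4\delta Wc_\psi\le\epsilon\bar r_1.$$
These inequalities give (12), (13) and $|\partial_t^\alpha f'|\le C/2+C/2$. Together with (15), they show that Assumption 1 holds.

Consider two labels $\xi$ and $\xi+\Delta$ of a gate cell $v$, with $1\le\Delta\le3$. At every sampling time before $t_k$ we have $z\le-1$, and hence
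$$0\le q(t)-\tilde q(t)\le\Delta\delta W.$$
Let $\chi$ vanish up to the right end of child $\xi$, and rise to $1$ by the left end of child $\xi+\Delta$. From there on, let it equal $\psi((x-c_v)/\bar r_1)$. We can arrange $-3/\bar r_1\le\chi'\le2/(\Delta\delta)$.

Since $9\delta W/\bar r_1\le3\epsilon$, the middle expression in (17) lies between $H(1-3\epsilon)$ and $H(1+2W)=2\mu+L/2$. As $H(1-6\epsilon)\ge\mu$ and $\kappa\ge8$, condition (17) holds for any set of stored times before $t_k$.

By Lemma 5, $v$ is jumped under at most one of its four labels. Lemma 6(a) gives
$$\mathcal E\ge\bar r_2/4=\beta^{R-1}\epsilon\delta/4.$$
This is the claimed bound, because $R\le16(N_P+N_C)$. ∎

### C.2. Proof of Proposition 1

Under Assumption 2, we have $\|u^{(s)}\|_\infty\le C\|x-y\|$ in (10). So (11) holds with $1$ in place of $\theta$, and for small $T_s$ it gives $e_{j+1}=O(T_s^I+T_s^se_j)$. Since $e_0=O(T_s)$ and $1+ms\le I$, Algorithm 1 has error $O(T_s^{1+ms})$.

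For the lower bound, note that $1+ms\le I$ implies $m=0$ or $s<I$. Repeat the second construction of Appendix B.3 with $\tau=1$. No condition on $r_*$ is needed, since $T_s\le\tau\le1$ holds automatically.

By (24) and the argument for (15), $|\partial_t^\alpha f''|\le3\bar\mu\epsilon\le C$ for $1\le\alpha\le I$. So Assumption 2 holds as well. The bound on the probability of a jump is unchanged. Recursion (23) becomes $\bar r_{j+1}=\eta_jT_s^s\bar r_j$, so $\bar r_{m+1}$ is a positive constant times $T_s^{1+ms}$. Lemma 6(a) completes the proof. ∎
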